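\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Comment}{\noindent\emph{Comment.} }

\title{Nested simulation for Brownian portfolios\\ without a density assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study risk measures of the loss $\E[X\mid Y]$, where $X=f(\tau^{1/2}Y+(1-\tau)^{1/2}Z)$ for independent standard normal vectors $Y,Z$ of any dimension, a fixed risk horizon $0<\tau<1$ and a measurable payoff $f$. The multilevel methods of Giles and Haji-Ali assume a bounded density near the loss threshold. We ask how much of this assumption the model supplies by itself. If $|f|\le1$ and the mean absolute loss is at least a fixed $a\in(0,1)$, we prove that the worst-case probability of a loss within $t$ of the threshold is $\exp(-(2+o(1))\sqrt{(\tau^{-1}-1)\log(1/t)})$. We then count the payoff evaluations needed for an error $\eps$, uniformly in the dimension. For the loss probability, over the same class, the optimal number is $\exp((\frac{\tau}{2(1-\tau)}+o(1))|\log\eps|^2)$. For Conditional Value-at-Risk it is $O(\eps^{-2})$, given a bounded fifth moment and a lower bound on the spread of the loss. For Value-at-Risk, assuming only $|f|\le1$, it lies between $\eps^{-2-2\tau/(1+\tau)+o(1)}$ and $\eps^{-2-\min(1,18\tau^{1/4})-o(1)}$. The last bound is achieved by a new multilevel estimator.
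\end{abstract}

\section{Introduction}

This paper is about the cost of computing the loss probability
\begin{equation}\label{eq:model}
 \eta=\E\big[\HH(\E[X\mid Y])\big],\qquad X=f\big(\tau^{1/2}Y+(1-\tau)^{1/2}Z\big),
\end{equation}
together with the Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) of the loss $\E[X\mid Y]$. Here $\HH$ is the indicator of $[0,\infty)$, the vectors $Y,Z\in\R^n$ are independent and standard normal, and $0<\tau<1$. The argument of $f$ is the value at time $1$ of $n$ Brownian risk factors, $Y$ describes their state at the risk horizon $\tau$, and $f$ is the loss at maturity less a threshold. Every portfolio of European options with a common maturity in a multi-asset Black--Scholes market has this form. The model problem of Giles \& Haji-Ali \cite[Section 3]{GH} is, before control variates are added, the case of a quadratic $f$ with $n=1$.

The usual complexity bounds for nested simulation require that few scenarios $Y$ have a loss close to the threshold. Gordy \& Juneja \cite{GJ} obtained the cost $O(\eps^{-3})$ for an error $\eps$ under smoothness conditions on a joint density, and Broadie et al.\ \cite{BDM} reduced it by adaptive inner sampling. Giles \& Haji-Ali \cite{GH} used Multilevel Monte Carlo (MLMC) to obtain $O(\eps^{-2}|\log\eps|^2)$ for $\eta$ and $O(\eps^{-2})$ for CVaR, and observed numerically a cost close to the former for VaR. Their first assumption is that
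\[
 \delta=|\E[X\mid Y]|/\sigma,\qquad \sigma^2=\mathrm{Var}[X\mid Y],
\]
has a bounded density near $0$. Conditions of this type remain in later work on probabilities \cite{HST}, VaR \cite{CFLS} and CVaR \cite{LLSZ}, while the preintegration method of \cite{XW} asks for a loss that is strictly monotone in one factor. Lower bounds are known for models in which scenarios are unstructured labels; see \cite{WBHJT,Ng} and the references there. They do not cover \eqref{eq:model}, where an algorithm may evaluate $f$ wherever it likes.

The density assumption is checked in \cite{GH} for the quadratic payoff, where it is also noted that the density has an inverse square-root singularity elsewhere. This suggests a question. If the quadratic is replaced by an arbitrary payoff on arbitrarily many factors, how strong can the singularity be, and what does it cost when it lies at or near the threshold?

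The loss is the image of $f$ under the Ornstein--Uhlenbeck semigroup, so the first half of the question is one of Gaussian anti-concentration. For normalised polynomials of degree $k$, Carbery \& Wright \cite{CW} bound the probability of an interval of length $t$ by $Ckt^{1/k}$ in every dimension. Truncating the Hermite expansion of the loss at degree $k$ leaves an error $\tau^{k/2}$, and for $t\ge\tau^{k/2}$ their bound does not tend to zero. Nazarov, Sodin \& Volberg \cite{NSV} give dimension-free estimates for bounded analytic functions on a complex ball, and we follow their strategy of reducing to one complex variable by localisation. Absolute continuity of analytic Wiener functionals goes back to Kusuoka \cite{Ku}. The anti-concentration results of \cite{EL,Le} for the same semigroup concern large values of positive functions.

Our first contribution is a sharp answer to this half of the question. Let $\lambda=\tau/(1-\tau)$, and consider payoffs with $|f|\le1$ whose mean absolute loss is at least a fixed $a\in(0,1)$. In Sections~\ref{s:small} and~\ref{s:model} we show that the supremum, over these payoffs and all $n$, of $\PP[\,|\E[X\mid Y]|\le t\,]$ is
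\begin{equation}\label{eq:modulus}
 \exp\Big(-(2+o(1))\sqrt{\lambda^{-1}\log(1/t)}\Big)\qquad\text{as }t\to0.
\end{equation}
An upper bound of the same form holds under a $q$th moment bound for any $q>1$. We also show in Section~\ref{s:model} that the optimal number of payoff evaluations for $\eta$ over the bounded class is $\exp((\lambda/2+o(1))|\log\eps|^2)$. It is independent of the dimension, but it is not polynomial in $1/\eps$.

In Section~\ref{s:other} we find that the other two risk measures behave differently. The modulus \eqref{eq:modulus} is summable over dyadic scales, and this gives the cost $O(\eps^{-2})$ for CVaR under a fifth moment bound and a lower bound on the spread of the loss. For VaR, assuming only $|f|\le1$, we prove that the cost lies between
\[
 \eps^{-2-2\tau/(1+\tau)+o(1)}\qquad\text{and}\qquad\eps^{-2-\min(1,\,18\tau^{1/4})-o(1)}.
\]
Thus no method computes VaR at cost $\eps^{-2}$ times a power of $|\log\eps|$ uniformly over bounded payoffs and dimensions. The two exponents differ for fixed $\tau$, but both tend to $2$ as $\tau\to0$ and to $3$ as $\tau\to1$. All these results are asymptotic worst-case statements that count payoff evaluations only, and we report no numerical experiments. Section~\ref{s:conc} lists what remains open.

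\section{Conditional expectations near a threshold}\label{s:small}

\subsection{Setting}

Let $\gamma$ be the standard normal law on $\R^n$ and $\|\cdot\|_q$ the norm of $L^q(\gamma)$, with $\|\cdot\|_\infty$ the supremum norm. Let $\bPhi$ be the upper tail function of a standard normal variable. We write
\[
 g(y)=Tf(y)=\E\big[f(\tau^{1/2}y+(1-\tau)^{1/2}Z)\big],
\]
so that the loss is $g(Y)$. Positive constants $C,c$ may depend on $\tau$, on the parameters $q,a,\alpha$ below and on auxiliary quantities fixed in a proof. They do not depend on $n$, $t$ or $\eps$, and in upper bounds they do not depend on $f$.

\begin{assumption}\label{ass}
For some $1<q\le\infty$ and $0<a<1$, we have $\|f\|_q\le1$ and $\E|g(Y)|\ge a$. We denote by $\F_{q,a}$ the class of all such Borel functions, in all dimensions.
\end{assumption}

The operator $T$ multiplies Hermite polynomials of degree $j$ by $\tau^{j/2}$ and is therefore injective. Hence every non-zero $f\in L^q(\gamma)$ satisfies the assumption, after scaling, for some $a$. The role of $a$ is to make the estimates uniform.

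An algorithm knows $n$, $\tau$ and the class of payoffs. It evaluates $f$ at points that it may choose adaptively and at random. The \emph{complexity} of a functional $\Psi(f)$ over a class is the least $N$ for which some algorithm, using at most $N$ evaluations, is within $\eps$ of $\Psi(f)$ with probability at least $3/4$ for every $f$ in the class.

\subsection{A small-ball estimate}

\begin{theorem}[Dimension-free small-ball estimate]\label{thm:small}
Let $0<c_0<2\sqrt{(1-1/q)/\lambda}$. There is a constant $C$, depending only on $\tau,q,a$ and $c_0$, such that for all $f\in\F_{q,a}$ and $0<t<1$,
\[
 \PP\big[\,|g(Y)|\le t\,\big]\le C\exp\big(-c_0\sqrt{\log(1/t)}\big).
\]
\end{theorem}

\Comment For $q\ge2$ the same bound holds for $\PP[\delta\le t]$. Indeed $\E[\sigma^2]\le1$, so that $\PP[\delta\le t]\le\PP[|g(Y)|\le t^{1-\xi}]+t^{2\xi}$ for every $\xi\in(0,1)$.

\medskip
We need two lemmas. The first bounds the growth of $g$ on complex lines. Let $q'$ be the conjugate exponent of $q$, and put
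\[
 \Lambda=\lambda q'/2,\qquad\beta=\lambda(q'-2)/4,\qquad m_q=(T|f|^q)^{1/q},\qquad m_\infty=1.
\]
The law of $\tau^{1/2}y+(1-\tau)^{1/2}Z$ has density at most $(1-\tau)^{-n/2}e^{|y|^2/2}$ with respect to $\gamma$. Hence $g$ and $m_q$ are finite and continuous.

\begin{lemma}\label{lem:growth}
Let $\|f\|_q\le1$. For $y\in\R^n$ and a unit vector $\mathbf e$, the function $z\mapsto g(y+z\mathbf e)$ is entire and
\[
 |g(y+z\mathbf e)|\le m_q(y)\exp\big(\Lambda|z|^2/2+\beta\,\mathrm{Re}\,z^2\big).
\]
\end{lemma}

\begin{proof}
Shifting $Z$ by $\lambda^{1/2}z\mathbf e$ gives, for real $z$,
\begin{equation}\label{eq:shift}
 g(y+z\mathbf e)=\E\Big[f\big(\tau^{1/2}y+(1-\tau)^{1/2}Z\big)\exp\big(\lambda^{1/2}z\langle Z,\mathbf e\rangle-\lambda z^2/2\big)\Big],
\end{equation}
and the right side is entire. For $z=x+iw$, the exponential has $L^{q'}$ norm $\exp(\frac\lambda2((q'-1)x^2+w^2))$. The claim follows from H\"older's inequality.
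\end{proof}

The second lemma says that such a function cannot be flatter near a point $b$ than a zero of order about $\Lambda b^2$.

\begin{lemma}\label{lem:1d}
Let $K\ge1$ and $\Lambda_1>\Lambda$. There are constants $\kappa_0\ge1$ and $C$ with the following property. If $G$ is entire, $|G(0)|=1$ and $|G(z)|\le Ke^{\Lambda|z|^2/2}$, then for all $b\in\R$ and $s>0$,
\[
 \mathrm{Leb}\{x\in[b-1,b+1]:|G(x)|\le s\}\le C(1+|b|)^3s^{1/\kappa_b},\qquad\kappa_b=\Lambda_1b^2+\kappa_0.
\]
\end{lemma}

\begin{proof}
We use the classical minimum modulus argument \cite{Lev} on a disc centred at $b$ that only just contains $0$. Choose $\xi<1$ close to $1$ and then $\varrho\in(0,\xi)$ small, so that
\begin{equation}\label{eq:xi}
 \xi+2\varrho<1,\qquad\tfrac12\Lambda(\xi^{-2}-1)<-\Lambda_1\log(\xi+2\varrho).
\end{equation}
Set $r=|b|/\xi+1/\varrho$ and
\[
 h(\zeta)=K^{-1}G(b+r\zeta)\exp\big(-\Lambda br\zeta-\Lambda(b^2+r^2)/2\big).
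\]
Then $|h|\le1$ on the unit disc. The point $\zeta_0=-b/r$ satisfies $|\zeta_0|\le\xi$ and $|h(\zeta_0)|=e^{-B}$, where
\[
 B=\log K+\tfrac12\Lambda(r^2-b^2)=\tfrac12\Lambda(\xi^{-2}-1)b^2+O(1+|b|).
\]
Let $\zeta_1,\dots,\zeta_k$ be the zeros of $h$ in $|\zeta|<2\varrho$, with multiplicity, and write
\[
 h(\zeta)=h_1(\zeta)\prod_{j=1}^k\frac{\zeta-\zeta_j}{1-\overline{\zeta_j}\zeta}.
\]
By the maximum principle $|h_1|\le1$ on the unit disc. At $\zeta_0$ each factor of the product has modulus at most $|\zeta_0|+|\zeta_j|\le\xi+2\varrho$. Thus $-k\log(\xi+2\varrho)\le B$, and \eqref{eq:xi} gives $k\le\kappa_b$ for a suitable $\kappa_0$. Also $B\le C\kappa_b$.

Since $|h_1(\zeta_0)|\ge e^{-B}$, the three-circles theorem with radii $\varrho<\xi<1$ gives $\max_{|\zeta|=\varrho}|h_1|\ge e^{-CB}$. The function $-\log|h_1|$ is non-negative and harmonic in $|\zeta|<2\varrho$, so Harnack's inequality gives $|h_1|\ge e^{-9CB}$ throughout $|\zeta|\le\varrho$.

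Now let $|x-b|\le1$ and $\zeta=(x-b)/r$, so that $|\zeta|\le\varrho$. With $d=\min(1,|\zeta-\zeta_1|,\dots,|\zeta-\zeta_k|)$,
\[
 |G(x)|\ge|h(\zeta)|\ge e^{-9CB}(d/2)^k\ge(d/C_1)^{\kappa_b}.
\]
Hence $|G(x)|\le s$ implies $d\le C_1s^{1/\kappa_b}$. If this bound is less than $1$, it confines $x$ to $k$ intervals of length $2rC_1s^{1/\kappa_b}$, and $kr\le C(1+|b|)^3$. Otherwise the claim is trivial.
\end{proof}

To pass to $\R^n$ we use the localisation lemma of Lov\'asz \& Simonovits \cite[Lemma 2.5]{LS}. It states that if two lower semicontinuous, Lebesgue integrable functions on $\R^n$ have positive integrals, then both have positive integrals along some segment against a weight $l^{n-1}$, with $l$ affine and non-negative on that segment.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The condition on $c_0$ reads $c_0<\sqrt{2/\Lambda}$. Fix $\Lambda<\Lambda_1<\Lambda_2$ with $c_0<\sqrt{2/\Lambda_2}$. It suffices to bound the measure of the open set $U=\{|g|<t\}$ for $t\le a/4$.

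Put $a_0=\frac12(a/2)^{q'}$. H\"older's inequality gives $\gamma\{|g|>a/2\}\ge2a_0$. By Markov's inequality there is a constant $K_0>1$ such that the open set $V=\{|g|>a/2,\ m_q<K_0\}$ has $\gamma(V)>a_0$. Lemma~\ref{lem:growth} and Cauchy's estimate bound $|\frac{d}{dx}g(y+x\mathbf e)|$ by a constant for $y\in V$ and $|x|\le1$. Therefore
\begin{equation}\label{eq:dist}
 \mathrm{dist}(U,V)\ge c.
\end{equation}

\emph{Reduction to a line.} Let $0<p<\gamma(U)$. Apply the localisation lemma to $\ind_V-a_0$ and $\ind_U-p$, each multiplied by the normal density. We obtain a probability measure $\nu$ on a segment with $\nu(V)>a_0$ and $\nu(U)>p$. The segment is not a point, since $U$ and $V$ are disjoint. In the arc length $x$, the density $\pi$ of $\nu$ is such that $\log\pi(x)+x^2/2$ is concave on the segment. Let $\pi$ attain its maximum $D$ at $x_*$. Then
\[
 \pi(x)\le De^{-(x-x_*)^2/2},\qquad\nu\{|x-x_*|\ge r\}\le e^{-Dr}.
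\]
The second inequality holds because, on each side of $x_*$, the hazard rate of a log-concave law is non-decreasing in the outward direction and starts at a value at least $D$. The first inequality implies $D\ge c$.

It follows that $V$ contains a point $y$ of the segment within $D^{-1}\log(1/a_0)\le C$ of $x_*$. Similarly, $U$ contains a point within $D^{-1}\log(1/p)$ of $x_*$. By \eqref{eq:dist},
\[
 D\le C\log\big(1/(a_0p)\big).
\]

\emph{Bounding the measure on the line.} Take $y$ as the origin of the line and let $\mathbf e$ be its direction. By Lemma~\ref{lem:growth}, the function $G(z)=e^{-\beta z^2}g(y+z\mathbf e)/g(y)$ satisfies the hypotheses of Lemma~\ref{lem:1d} with $K=2K_0/a$. On $[b-1,b+1]$ the inequality $|g|<t$ implies $|G|\le te^{C\kappa_b}$. With $u=\log(1/t)$ we obtain
\begin{align*}
 p<\nu(U)&\le CD\sum_{b\in\mathbb Z}(1+|b|)^3\exp\Big(-\tfrac12(|b|-C)_+^2-\frac u{\kappa_b}\Big)\\
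 &\le CD\sum_{b\in\mathbb Z}\frac1{1+b^2}\exp\Big(-\frac{\kappa_b}{2\Lambda_2}-\frac u{\kappa_b}\Big)\le CD\exp\big(-\sqrt{2u/\Lambda_2}\big).
\end{align*}
For each $\xi>0$ we have $D\le Cp^{-\xi}$, and so $p^{1+\xi}\le C\exp(-\sqrt{2u/\Lambda_2})$. Choose $\xi$ with $(1+\xi)c_0\le\sqrt{2/\Lambda_2}$ and let $p$ increase to $\gamma(U)$.
\end{proof}

\section{A Worst-Case Model Problem}\label{s:model}

In this section we construct one-factor payoffs for which Theorem~\ref{thm:small} is sharp, and use them to find the complexity of the loss probability. The loss will have a zero of order nearly $\lambda R^2/2$ at a scenario $R$ standard deviations from the mean.

\paragraph{Problem setup.}
Let $C_0(\R)$ be the space of continuous functions vanishing at infinity, with the supremum norm. Suppose that $h(z)$ is a real polynomial times $e^{-b(z-R)^2}$, with $R$ real and $0<b<\lambda/2$. Then
\begin{equation}\label{eq:inv}
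 (T^{-1}h)(\tau^{1/2}x)=\Big(\frac\lambda{2\pi}\Big)^{1/2}\int_\R h(x+iw)\,e^{-\lambda w^2/2}\,dw
\end{equation}
defines a real function in $C_0(\R)$. Its image under $T$ is $\E[h(y+\lambda^{-1/2}(Z+iZ'))]$ for independent standard normal $Z,Z'$. This equals $h(y)$ by the mean value property.

\begin{lemma}\label{lem:flat}
Let $f_*$ be continuous with compact support in $\R$, and let $c_1>2\lambda^{-1/2}$. For all small $t$ there is $f_t\in C_0(\R)$ such that $\|f_t-f_*\|_\infty\to0$ as $t\to0$ and
\[
 \PP\big[\,|Tf_t(Y)|<t\,\big]>\exp\big(-c_1\sqrt{\log(1/t)}\big).
\]
\end{lemma}

\begin{proof}
Fix a small $\xi>0$ and put
\[
 u=\log(1/t),\qquad R^2=2\sqrt{u/\lambda},\qquad r=(1-\xi)R,\qquad k=\lfloor\lambda r^2/2\rfloor.
\]
By \eqref{eq:shift} and the compact support,
\[
 |Tf_*(x+iw)|\le e^{\lambda w^2/2}\,T|f_*|(x)\le Ce^{\lambda w^2/2-\lambda x^2/4}.
\]
Hence $G(z)=e^{\lambda z^2/4}\,Tf_*(R+z)=\sum_jb_jz^j$ satisfies
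\[
 |G(z)|\le\vartheta e^{\lambda|z|^2/4}\quad\text{for }|z|\le r,\qquad\vartheta=Ce^{-\lambda\xi^2R^2/4}.
\]
For $j<k$, the function $s\mapsto j\log s-\lambda s^2/4$ is maximal at $r_j=\sqrt{2j/\lambda}\le r$ and has second derivative at most $-\lambda/2$. Cauchy's estimate on the circle of radius $r_j$ therefore gives
\[
 |b_jz^j|\,e^{-\lambda|z|^2/4}\le\vartheta e^{-\lambda(|z|-r_j)^2/4}\qquad\text{for all }z\in\mathbb C.
\]
Define $h(R+z)=e^{-\lambda z^2/4}\sum_{j<k}b_jz^j$ and $f_t=f_*-T^{-1}h$. The last display shows that
\[
 |h(x+iw)|\,e^{-\lambda w^2/2}\le k\vartheta e^{-\lambda(|w|-r)_+^2/4}.
\]
By \eqref{eq:inv}, $\|f_t-f_*\|_\infty\le Ck\vartheta(1+R)\to0$.

Next, $Tf_t(R+x)=e^{-\lambda x^2/4}\sum_{j\ge k}b_jx^j$. Cauchy's estimate on the unit circle gives $|b_j|\le\vartheta e^{\lambda/4}\le1/4$ for all $j$ when $t$ is small. So $|Tf_t(R+x)|\le|x|^k/2$ for $|x|\le1/2$. As $t^{1/k}\to0$, we have $|Tf_t|<t$ on $[R-t^{1/k},R]$. This interval has probability at least $c\,e^{-R^2/2-u/k}$, and
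\[
 R^2/2+u/k=\big(1+(1-\xi)^{-2}+o(1)\big)\sqrt{u/\lambda}.
\]
The claim follows if $\xi$ is small enough.
\end{proof}

\paragraph{Failure of the density assumption.}
The lemma shows that the density assumption fails for typical payoffs in the sense of Baire category.

\begin{corollary}\label{cor:sharp}
For every $a\in(0,1)$, the supremum of $\PP[|g(Y)|\le t]$ over $\F_{\infty,a}$ is given by \eqref{eq:modulus}. Moreover, for every $f$ in a dense $G_\delta$ subset of $C_0(\R)$, the probability $\PP[\delta\le t]$ is not $O(t^\xi)$ for any $\xi>0$.
\end{corollary}

\begin{proof}
Choose $f_*$ with $\|f_*\|_\infty<1$ and $\E[f_*(Y)]>a$. Since $T$ preserves the mean, $f_t\in\F_{\infty,a}$ for small $t$. Together with Theorem~\ref{thm:small}, this proves the first claim.

For the second, fix $c_1>2\lambda^{-1/2}$. The set of non-zero $f\in C_0(\R)$ that satisfy the inequality of Lemma~\ref{lem:flat} for some $t<1/j$ is open, and it is dense by that lemma. Let $f$ belong to these sets for all $j$. As $f$ is continuous and not constant, $\sigma(y)\ge e^{-C(1+y^2)}$. With $u=\log(1/t)$ large, the conditions $|g(Y)|<t$ and $|Y|\le u^{1/3}$ therefore imply $\delta\le t^{1/2}$. Hence $\PP[\delta\le t^{1/2}]\ge e^{-c_1\sqrt u}-e^{-u^{2/3}/2}$ along a sequence $t\to0$.
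\end{proof}

\paragraph{Digital payoffs.}
An exact evaluation of a rapidly oscillating payoff is no more informative than a noisy evaluation of its local mean. We express this through random signs on small cells, a device that goes back to Bakhvalov \cite{Ba}.

\begin{lemma}\label{lem:digital}
Let $f_0,\dots,f_I$ be almost everywhere continuous on $\R^n$ and bounded in modulus by $b<1$. Suppose there are $r>0$ and $\Psi_*\in\R$ with the following property. Every Borel $f:\R^n\to\{-1,1\}$ with $\|Tf-Tf_i\|_2<r$ belongs to the class under consideration, and satisfies $\Psi(f)>\Psi_*+\eps$ if $i=0$ and $\Psi(f)<\Psi_*-\eps$ if $i\ge1$. Then the complexity of $\Psi$ is at least $(1-b^2)/(3\Delta)$, where
\[
 \Delta=\sup_x\frac1I\sum_{i=1}^I\big(f_i(x)-f_0(x)\big)^2.
\]
\end{lemma}

\begin{proof}
Partition $\R^n$ into cubes $Q$ with side $h$ and centres $x_Q$. Let $\tilde f_i$ equal, on each cube, an independent random sign with mean $f_i(x_Q)$. Then $\E\tilde f_i\to f_i$ in $L^2(\gamma)$ as $h\to0$. Since $\sum_QT\ind_Q=1$, we also have
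\[
 \E\|T(\tilde f_i-\E\tilde f_i)\|_2^2\le\sum_Q\|T\ind_Q\|_2^2\le\sup_Q\|T\ind_Q\|_\infty\le h^n(2\pi(1-\tau))^{-n/2}.
\]
Hence $\|T\tilde f_i-Tf_i\|_2<r$ with probability tending to $1$.

Let $P_i$ be the joint law of the random seed, queries and answers of a successful algorithm with $N$ evaluations, run on $\tilde f_i$. Its output exceeds $\Psi_*$ with probability at least $3/4-o(1)$ under $P_0$, and at most $1/4+o(1)$ under $P_i$ for $i\ge1$. By Pinsker's inequality, $\mathrm{KL}(P_0\|P_i)\ge1/3$ for small $h$.

In the chain rule for relative entropy, a query in a cube already visited contributes nothing. A query in a new cube $Q$ contributes at most the $\chi^2$ divergence of the two signs, which is at most $(f_i-f_0)^2(x_Q)/(1-b^2)$. The expectations are all taken under $P_0$, so averaging over $i$ gives $1/3\le N\Delta/(1-b^2)$.
\end{proof}

\paragraph{Results.}
We can now identify the complexity of \eqref{eq:model}.

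\begin{theorem}[Loss probability]\label{thm:prob}
For every $a\in(0,1)$, the complexity of $\eta$ over $\F_{\infty,a}$ is
\[
 \exp\Big(\Big(\frac{\tau}{2(1-\tau)}+o(1)\Big)|\log\eps|^2\Big)\qquad\text{as }\eps\to0.
\]
The lower bound already holds for $n=1$ and payoffs with values $\pm1$.
\end{theorem}

\Comment Some condition such as $\E|g(Y)|\ge a$ is needed: Lemma~\ref{lem:digital} applied to the constants $\pm t$, with $t\to0$, shows that the complexity is otherwise infinite for $\eps<1/2$. For the horizon $\tau=0.02$ used in \cite{GH}, the constant in the exponent is $1/98$. The theorem thus limits what can be guaranteed as $\eps\to0$, and does not predict poor performance at practical tolerances.

\begin{proof}
For the upper bound, use plain nested Monte Carlo with $N$ inner and $M$ outer samples. By Chebyshev's inequality its bias is at most $\PP[|g(Y)|\le t]+1/(Nt^2)$. Choose $t$ so that the bound of Theorem~\ref{thm:small} equals $\eps/4$, and take $N=\lceil4\eps^{-1}t^{-2}\rceil$ and $M=\lceil4\eps^{-2}\rceil$. The error is then at most $\eps$ with probability $3/4$, and $\log(NM)=(2c_0^{-2}+o(1))|\log\eps|^2$. Let $c_0$ increase to $2\lambda^{-1/2}$.

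For the lower bound, take $f_*$ as in the proof of Corollary~\ref{cor:sharp} and define $t$ by $\exp(-c_1\sqrt{\log(1/t)})=3\eps$. Put $f_0=f_t+2t$ and $f_1=f_t-2t$. For small $\eps$ these are bounded by a fixed $b<1$ and have means greater than $a$. Moreover,
\begin{align*}
 \|Tf-Tf_0\|_2<r&\quad\Longrightarrow\quad\eta\ge\PP[Tf_t(Y)>-t]-r^2/t^2,\\
 \|Tf-Tf_1\|_2<r&\quad\Longrightarrow\quad\eta\le\PP[Tf_t(Y)\ge t]+r^2/t^2.
\end{align*}
The two probabilities differ by more than $3\eps$. So Lemma~\ref{lem:digital} applies for small $r$, with $\Delta=16t^2$. The complexity is therefore at least $ct^{-2}=\exp((2c_1^{-2}+o(1))|\log\eps|^2)$. Let $c_1$ decrease to $2\lambda^{-1/2}$.
\end{proof}

\section{Other Risk Measures}\label{s:other}

Fix a tail level $\alpha\in(0,1)$ and define
\[
 \VaR=\inf\{v:\PP[g(Y)>v]\le\alpha\},\qquad\CVaR=\min_v\big\{v+\alpha^{-1}\E[(g(Y)-v)_+]\big\}.
\]
The minimum is attained at $v=\VaR$ \cite{RU}. If $\|f\|_1\le1$, Markov's inequality gives $|\VaR|\le v_0$, where $v_0=1/\min(\alpha,1-\alpha)$.

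\subsection{Conditional Value-at-Risk}

We use the antithetic level differences of \cite{BHR,GH}. Let $N_\ell=2^\ell$. For $\ell\ge1$, let $E_1,E_2$ be averages of two separate sets of $N_{\ell-1}$ inner samples for the same scenario $Y$, and put
\[
 G_\ell(v)=\Big(\frac{E_1+E_2}2-v\Big)_+-\frac{(E_1-v)_++(E_2-v)_+}2,\qquad G_0(v)=(X-v)_+.
\]
Let $\overline G_\ell$ be the average of $M_\ell$ independent copies of the function $G_\ell$. The estimator is
\begin{equation}\label{eq:cvar}
 \min_{|v|\le v_0}\Big\{v+\alpha^{-1}\sum_{\ell=0}^J\overline G_\ell(v)\Big\}.
\end{equation}

\begin{theorem}[CVaR]\label{thm:cvar}
Assume that $\|f\|_q\le1$ for some $2<q<\infty$ and that $\E|g(Y)-\E g(Y)|\ge a$ for some $a\in(0,1)$. There are $C,c>0$, depending only on $\tau,q,a$, such that with $\omega_\ell=e^{-c\sqrt\ell}$,
\begin{equation}\label{eq:levels}
 \sup_{v\in\R}\E|G_\ell(v)|^p\le CN_\ell^{-p/2}\omega_\ell,\qquad p=1,2,\quad\ell\ge1.
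\end{equation}
If $q\ge5$, then for suitable $J$ and $M_\ell$ the estimator \eqref{eq:cvar} has root mean-squared error at most $\eps$ and uses $O(\eps^{-2})$ evaluations. The implied constant depends only on $\tau,q,a,\alpha$.
\end{theorem}

\Comment The factor $\omega_\ell$ decays more slowly than any power of $N_\ell$, so the variance rate of \cite[Theorem 4.1]{GH} is not recovered. Its summability is enough for the complexity. We minimise over $v$, instead of inserting a rough estimate of VaR as in \cite{GH}, because the error bound for that step uses a bounded density.

\begin{proof}
\emph{Bounding the level differences.} We have $\E|g(Y)-v|\ge\max(a/2,|v|-1)$, so $(f-v)/(1+|v|)\in\F_{q,a/6}$ for every $v$. Let $D=\max_i|E_i-g(Y)|$. The Marcinkiewicz--Zygmund inequality, applied conditionally on $Y$, gives $\E[D^q]\le CN_\ell^{-q/2}$.

The function $G_\ell$ vanishes outside the interval between $E_1$ and $E_2$, which has length at most $2D$. Inside it, $|G_\ell|\le D/2$ and $|G_\ell'|\le1/2$. By Theorem~\ref{thm:small},
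\[
 \PP[G_\ell(v)\ne0]\le\PP\big[|g(Y)-v|\le N_\ell^{-1/4}\big]+\PP\big[D>N_\ell^{-1/4}\big]\le Ce^{-c\sqrt\ell}.
\]
H\"older's inequality now gives \eqref{eq:levels}, with a smaller $c$.

\emph{Bounding the error uniformly in $v$.} Let $q\ge5$ and $S_\ell=\overline G_\ell-\E G_\ell$. The centred average of $M$ independent copies of a variable $W$ has fourth moment at most $3M^{-2}(\E W^2)^2+16M^{-3}\E W^4$. For $\ell\ge1$, the shape of $G_\ell$ gives
\[
 \int\E[G_\ell^2]\,dv\le CN_\ell^{-3/2},\qquad\int\E[G_\ell^4]\,dv\le CN_\ell^{-5/2},\qquad\int\E[(G_\ell')^4]\,dv\le CN_\ell^{-1/2}.
\]
Together with \eqref{eq:levels}, these yield
\[
 \E\int S_\ell^4\,dv\le CM_\ell^{-2}N_\ell^{-5/2}(\omega_\ell+M_\ell^{-1}),\qquad\E\int(S_\ell')^4\,dv\le CM_\ell^{-2}N_\ell^{-1/2}.
\]
The function $S_\ell$ is Lipschitz and vanishes at infinity, so $\sup S_\ell^4\le4\int|S_\ell|^3|S_\ell'|\,dv$. By H\"older's inequality,
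\begin{equation}\label{eq:unif}
 \big(\E\sup_vS_\ell^4\big)^{1/4}\le C(M_\ell N_\ell)^{-1/2}(\omega_\ell+M_\ell^{-1})^{3/16}.
\end{equation}
On level $0$ we have $\sup_{|v|\le v_0}|S_0|\le|S_0(0)|+\int_{-v_0}^{v_0}|S_0'|\,dv$, whose root mean square is at most $CM_0^{-1/2}$.

\emph{Bounding the work.} Let $J$ be the first level with $N_J^{-1/2}\omega_J\le\eps$, and take $M_\ell=\lceil\eps^{-2}N_\ell^{-1}(\ell+1)^{-2}\rceil$. Since $\sum_{\ell\ge0}\E G_\ell(v)=\E[(g(Y)-v)_+]$, the bias is $O(\eps)$ uniformly in $v$ by \eqref{eq:levels}. For $\ell\le J$ we have $N_\ell^{-1/2}\omega_\ell\ge c\eps$. This implies $N_J\le C\eps^{-2}$ and $M_\ell^{-1}\le C(\ell+1)^2\omega_\ell^2\le C\omega_\ell$. The work $\sum_\ell M_\ell N_\ell$ is therefore $O(\eps^{-2})$, and the bounds \eqref{eq:unif} sum to at most $C\eps\sum_\ell(\ell+1)\omega_\ell^{3/16}=O(\eps)$. The error of a minimum is at most the uniform error of the function minimised. Rescaling $\eps$ completes the proof.
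\end{proof}

\subsection{Value-at-Risk}

For VaR we need no lower bound on the size of the loss.

\begin{theorem}[VaR]\label{thm:var}
Let $W(\eps)$ be the complexity of $\VaR$ over all Borel payoffs with $|f|\le1$, in all dimensions. For fixed $\tau$ and $\alpha$, as $\eps\to0$,
\[
 \eps^{-2-\frac{2\tau}{1+\tau}+o(1)}\le W(\eps)\le C\,\eps^{-2-\min(1,\,18\tau^{1/4})}\,|\log\eps|^{23}.
\]
\end{theorem}

We have not optimised the numbers $18$ and $23$. We describe the algorithm first, then analyse it, and finally prove the lower bound.

\subsubsection{Algorithm}

The algorithm is a bisection, each step of which tests whether a number $v$ lies above or below $\VaR$. The difficulty is that many scenarios may have a loss just above $v$, for example near a flat local minimum. Their signs are expensive to resolve, yet they add nothing to the slope of the distribution function at $v$.

We do not resolve these signs directly. We rotate each scenario towards a fixed random scenario until the sign of the loss minus $v$ becomes clear, and report that sign. The report can be wrong only if the loss comes very close to $v$ on the way, and such paths do add to the slope. To reduce the variance further, we average over the scenarios in a random subspace. The use of rotations to study Gaussian polynomials follows Kane \cite{Ka}, and the subspaces are those of the dimension reduction in \cite{GKR}.

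Let $\eps=2^{-J}$ be small, and set
\[
 L=|\log\eps|,\qquad\rho=\max(\tau^{1/2},1/2),\qquad k=\Big\lceil\frac{5L}{2\log(1/\rho)}\Big\rceil.
\]
Write $f=\sum_jf^{(j)}$ for the expansion of $f$ by Hermite degree, and let $p=\sum_{j\le k}\tau^{j/2}f^{(j)}$. Then $\|g-p\|_2^2\le\rho^{2k}\le\eps^5$. The dimension $m$ of the subspaces and two cost factors are
\begin{equation}\label{eq:params}
 (m,D_*,\Gamma)=\begin{cases}\big(1,\ (k+1)^4,\ \eps^{-1}\big)&\text{if }18\tau^{1/4}\ge1,\\[2pt]
 \big(\lceil\tau^{-1/4}L\rceil,\ \eps^{-16\tau^{1/4}},\ \eps^{-2\tau^{1/4}}\big)&\text{otherwise.}\end{cases}
\end{equation}
In both cases $D_*\le\eps^{-1}$ for small $\eps$.

Let $Y_0\in\R^n$, which we call the anchor, and $A\in\R^{n\times m}$ have independent standard normal entries. For $y\in\R^n$ define the trigonometric polynomial
\[
 \phi_y(\theta)=p(y\cos\theta+Y_0\sin\theta)-v,
\]
which has degree at most $k$. The following lemma, proved below, replaces the usual inner sampler.

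\begin{lemma}\label{lem:reg}
Let $\eps\le s\le1$. From $Y_0$, $A$ and at most $CL^2D_*s^{-2}$ evaluations of $f$, one can construct continuous functions $\widehat\phi_\omega$, simultaneously for all $\omega$ in the unit sphere $S^{m-1}$, such that for each $\omega$
\[
 \PP\big[\,\|\widehat\phi_\omega-\phi_{A\omega}\|_\infty>s\,\big]\le5\eps^2.
\]
The probability includes the randomness of $Y_0$ and $A$.
\end{lemma}

The test at $v$ has the following steps, where $s_\ell=2^{-\ell}$.
\begin{enumerate}
\item Draw $Y_0$. Let $\widehat g_0$ be the average of $\lceil L^3\eps^{-2}\rceil$ inner samples for the scenario $Y_0$.
\item For a continuous $\phi$, define $R_s(\phi)=\HH(\phi(\theta_*))$, where $\theta_*$ is the first $\theta\in[0,\pi/2]$ with $|\phi(\theta)|\ge2s$. If there is no such $\theta$, set $R_s(\phi)=\HH(\widehat g_0-v)$. Put
\[
 F_\ell=R_{s_\ell}\quad(\ell<J),\qquad F_J(\phi)=\frac1{1+e^{-\phi(0)/\eps}}.
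\]
\item Given $A$, define $\widehat H_\ell=\int F_\ell(\widehat\phi_\omega)\,d\omega$, using a fresh run of Lemma~\ref{lem:reg} with $s=s_\ell$. Here $d\omega$ is the uniform law on $S^{m-1}$, and $\widehat H_{-1}=0$. The integral needs no further evaluations of $f$.
\item For $0\le\ell\le J$, average $M_\ell=\lceil L^{16}\Gamma s_\ell^2\eps^{-2}\rceil$ samples of $\widehat H_\ell-\widehat H_{\ell-1}$. Each sample has its own matrix $A$, and all share the anchor. Let $\widehat\eta$ be the sum of these averages.
\item Declare that $v$ is below $\VaR$ if $\widehat\eta>\alpha$, and above it otherwise.
\end{enumerate}

\subsubsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $B=(A,Y_0)\in\R^{n\times(m+1)}$. For $x\in\R^{m+1}$ with $|x|\le\rho$, the sample $X(x)=f(Bx+(1-|x|^2)^{1/2}Z)$ costs one evaluation. By Mehler's formula its conditional mean given $B$ is
\[
 u(x)=\sum_j|x|^jf^{(j)}(Bx/|x|).
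\]
The $j$th term is a homogeneous polynomial of degree $j$ in $x$, because $f^{(j)}$ contains only monomials of degrees $j,j-2,\dots$. Let $u_k$ be the sum over $j\le k$. Then $\E[(u-u_k)^2(x)]\le\rho^{2k}\le\eps^5$. On the circle $x(\theta)=\tau^{1/2}(\omega\cos\theta,\sin\theta)$ we have $u_k(x(\theta))=\phi_{A\omega}(\theta)+v$.

Let $\nu$ be the law of $r\zeta$, where $r$ is uniform on $[-\rho,\rho]$ and $\zeta$ is independent and uniform on $S^m$. Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $k$, and let $K$ be its kernel. By rotation invariance, $K(x,x)$ has a constant value $D$ on the sphere $|x|=\tau^{1/2}$. This is the best constant in $P(x)^2\le D\|P\|_{L^2(\nu)}^2$ for such points and polynomials. We claim that $D\le D_*$.

Expand $P(r\zeta)$ in orthonormal spherical harmonics in $\zeta$. The coefficient $Q(r)$ of a harmonic of degree $j$ is a polynomial of degree at most $k$ that is divisible by $r^j$. Let $Q_*$ be the maximum of $|Q|$ on $[-\rho,\rho]$. Expansion in Legendre polynomials shows that $Q_*$ is at most $k+1$ times the root mean square of $Q$ on this interval. Bernstein's growth inequality \cite{BE} gives, for complex $z$,
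\[
 |Q(z)|\le\big(|z|/\rho+\sqrt{1+|z|^2/\rho^2}\big)^kQ_*\le e^{2k|z|}Q_*.
\]
If $\tau^{1/2}\le j/(2k)$, we apply the maximum principle to $Q(z)/z^j$ on $|z|\le j/(2k)$. In all cases we obtain
\[
 |Q(\tau^{1/2})|\le\min\big(1,(2ek\tau^{1/2}/j)^j\big)\,Q_*,
\]
where the minimum is $1$ for $j=0$. The squares of the harmonics of degree $j$ sum to their number, which is at most $\binom{m+j}j$. By the Cauchy--Schwarz inequality,
\[
 D\le(k+1)^2\sum_{j=0}^k\binom{m+j}j\min\big(1,(2ek\tau^{1/2}/j)^{2j}\big).
\]
For $m=1$ this is at most $(k+1)^4$. In the other case of \eqref{eq:params} we have $\rho=1/2$ and $k\le4L\le m$, so that $\binom{m+j}j\le(2em/j)^j$. With $\Theta=2(mk^2\tau)^{1/3}$, each term of the sum is at most $(e\Theta/j)^{3j}\le e^{3\Theta}$. Also $3\Theta\le6\cdot17^{1/3}\tau^{1/4}L<15.5\,\tau^{1/4}L$. This proves the claim for small $\eps$.

Now draw $N=\lceil16(2k+1)D_*s^{-2}\rceil$ independent points $x_i$ from $\nu$, with independent samples $X(x_i)$, and put
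\[
 \widehat u(x)=\frac1N\sum_{i=1}^NK(x,x_i)X(x_i).
\]
Given $B$, this has mean $\Pi u(x)$, and its variance is at most $D/N$ when $|x|=\tau^{1/2}$. The squared maximum of a trigonometric polynomial of degree $k$ is at most $2k+1$ times its mean square. Hence $|\widehat u-\Pi u|\le s/2$ on the whole circle $x(\theta)$ with conditional probability at least $3/4$.

Let $\widehat\phi_\omega(\theta)+v$ be the pointwise median of $2\lceil8L\rceil+1$ conditionally independent copies of $\widehat u(x(\theta))$. By Hoeffding's inequality it is uniformly within $s/2$ of $\Pi u(x(\theta))$, except with probability $\eps^2$. Finally, on the circle, $|\Pi u-u_k|^2\le D\|u-u_k\|_{L^2(\nu)}^2$. The right side has mean at most $\eps^4$, so it exceeds $s^2/4$ with probability at most $4\eps^2$.
\end{proof}

The next lemma takes the place of the density assumption. Let $\mathcal E_s$ be the set of $y$ for which some $\theta\in[0,\pi/2]$ satisfies $|\phi_y(\theta)|\le\eps/2$ and $|\phi_y|\le3s$ on $[0,\theta]$. This set depends on $Y_0$ and increases with $s$.

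\begin{lemma}\label{lem:rule}
Let $s\ge\eps$, and let $Y$ be independent of $Y_0$.
\begin{enumerate}
\item[(a)] If $|\widehat g_0-p(Y_0)|\le\eps/2$, $y\notin\mathcal E_s$ and $\widehat\phi$ is continuous with $\|\widehat\phi-\phi_y\|_\infty\le s$, then $R_s(\widehat\phi)=\HH(p(y)-v)$.
\item[(b)] $\PP[Y\in\mathcal E_s]\le Ck^2(s/\eps)\,\PP[\,|p(Y)-v|\le\eps\,]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\theta_*$ exists, then $\widehat\phi$ and $\phi_y$ have the same sign there. This settles the case $\theta_*=0$. If $\theta_*>0$, then $|\phi_y|\le3s$ on $[0,\theta_*]$. As $y\notin\mathcal E_s$, the function $\phi_y$ has no zero on this interval and keeps its sign. If $\theta_*$ does not exist, the same argument gives $|\phi_y|>\eps/2$ on $[0,\pi/2]$. Then $\phi_y(0)$, $\phi_y(\pi/2)=p(Y_0)-v$ and $\widehat g_0-v$ all have the same sign.

(b) Videnskii's inequality \cite[Section 5.1]{BE} implies that, for a real trigonometric polynomial $\phi$ of degree at most $k$ with $k\ge2$, and for an arc $I$ of length at most $\pi$,
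\[
 \max_I|\phi'|\le2k^2\cot(|I|/4)\max_I|\phi|.
\]
Halving longer arcs, we get $\max_I|\phi'|\le16k^2|I|^{-1}\max_I|\phi|$ for every arc.

Let $I$ be a component of $\{|\phi_Y|\le3s\}$ on the full circle that contains a point where $|\phi_Y|\le\eps/2$. On $I$ the slope is at most $48k^2s/|I|$. So $|\phi_Y|\le\eps$ on a sub-arc of length at least $\eps|I|/(96k^2s)$. The union $U$ of these components therefore satisfies
\[
 |U|\le96k^2(s/\eps)\,\big|\{|\phi_Y|\le\eps\}\big|.
\]
The process $Y\cos\theta+Y_0\sin\theta$ is stationary in $\theta$. Taking expectations gives $\PP[0\in U]\le96k^2(s/\eps)\,\PP[|\phi_Y(0)|\le\eps]$, and $Y\in\mathcal E_s$ implies $0\in U$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:var}]
Fix $v$ and define
\[
 w(y)=e^{-|p(y)-v|/\eps},\qquad\mu=\eps+\E[w(Y)].
\]
The quantity $\mu$ is unknown to the algorithm and may be far larger than $\eps$. We show that the sampling error is small compared with $\mu$, while the mean of $\widehat\eta$ differs from $\alpha$ by at least $c\mu$ unless $v$ is close to $\VaR$.

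For the analysis, replace $\widehat\phi_\omega$ by $\phi_{A\omega}$ whenever its error exceeds the prescribed $s_\ell$. By Lemma~\ref{lem:reg}, this changes $\widehat\eta$ by at most $10(J+1)\eps^2$ in mean absolute value. The change therefore exceeds $\mu/L$ with probability $O(L^2\eps)$. From now on we work with the modified estimator.

\emph{Bounding the variance.} Put $w_0=1$ and $w_\ell=\max(w,\ind_{\mathcal E_{2s_\ell}})$ for $1\le\ell\le J$. Since $\PP[|p(Y)-v|\le\eps]\le e\mu$, Lemma~\ref{lem:rule}(b) gives $\E[w_\ell(Y)]\le CL^2s_\ell\mu/\eps$ for all $\ell$. By the inequalities of Markov and Chebyshev, with probability $1-O(L^{-3})$ we have $|\widehat g_0-p(Y_0)|\le\eps/2$ and
\[
 \E[w_\ell(Y)\mid Y_0]\le\pi_\ell:=L^6s_\ell\mu/\eps\qquad\text{for }0\le\ell\le J.
\]
We condition on a pair $(Y_0,\widehat g_0)$ with these properties. The samples in step 4 are then independent.

On the last level, $|F_J(\widehat\phi_\omega)-\HH(p(A\omega)-v)|\le e\,w(A\omega)$. Together with Lemma~\ref{lem:rule}(a), this gives
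\[
 |\widehat H_\ell-\widehat H_{\ell-1}|\le4\int w_\ell(A\omega)\,d\omega,\qquad0\le\ell\le J.
\]
The vectors $A\omega$ and $A\omega'$ are standard normal with correlation $r=\langle\omega,\omega'\rangle$. Gaussian hypercontractivity \cite[Chapter 11]{OD} states that $\E[w_\ell(A\omega)w_\ell(A\omega')]\le\|w_\ell\|_{1+|r|}^2$. As $0\le w_\ell\le1$ and $\pi_\ell\ge\eps$,
\[
 \E[w_\ell(A\omega)w_\ell(A\omega')]\le\pi_\ell^{2/(1+|r|)}\le\pi_\ell^2\,\eps^{-2|r|/(1+|r|)}.
\]
The last factor is at most $\eps^{-1}$. Its average over $\omega,\omega'$ is also at most $2\iint e^{2Lr}\,d\omega\,d\omega'\le2e^{2L^2/m}$, because the moments of a coordinate on $S^{m-1}$ are bounded by those of a centred normal variable of variance $1/m$. In both cases of \eqref{eq:params} the average is thus at most $2\Gamma$. Hence
\begin{equation}\label{eq:varbound}
 \mathrm{Var}[\widehat\eta\mid Y_0,\widehat g_0]\le\sum_{\ell=0}^J\frac{32\,\Gamma\pi_\ell^2}{M_\ell}\le CL^{-3}\mu^2.
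\end{equation}

\emph{Bounding the mean.} The conditional mean of $\widehat\eta$ telescopes to that of $\widehat H_J$. By \eqref{eq:shift}, $g$ is Lipschitz with constant $\lambda^{1/2}$. The Gaussian isoperimetric inequality \cite[Chapter 11]{OD} says that the $r$-neighbourhood of a set of measure at least $\bPhi(x)$ has measure at least $\bPhi(x-r)$. Applied to $\{g\ge\VaR\}$ and $\{g\le\VaR\}$, it gives
\begin{equation}\label{eq:iso}
 \gamma\{g\ge\VaR-\eps\}\ge\alpha+c\eps,\qquad\gamma\{g\le\VaR+\eps\}\ge1-\alpha+c\eps.
\end{equation}
Suppose that $v\le\VaR-(2L+2)\eps$, and let $S=\{p\ge v+2L\eps\}$. Since $\gamma\{|g-p|>\eps\}\le\eps^3$, we have $\gamma(S)\ge\alpha+c\eps-\eps^3$. We always have $F_J(\widehat\phi_\omega)\ge w(A\omega)/(2e)$. If $A\omega\in S$, then $w(A\omega)\le\eps^2$ and $F_J(\widehat\phi_\omega)\ge1-e\eps^2$. Therefore
\[
 F_J(\widehat\phi_\omega)\ge\ind_S(A\omega)+\frac{w(A\omega)}{2e}-3\eps^2.
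\]
As $A\omega$ has law $\gamma$ and is independent of the anchor, the conditional mean of $\widehat\eta$ is at least $\alpha+c\mu$ for small $\eps$. If $v\ge\VaR+(2L+2)\eps$, the same argument for $1-F_J$, with the second inequality in \eqref{eq:iso}, shows that it is at most $\alpha-c\mu$. By \eqref{eq:varbound}, the test errs with probability $O(L^{-3})$ in either case.

\emph{Bounding the work.} One test uses at most $CL^{19}\Gamma D_*\eps^{-2}$ evaluations. We perform $J+1$ bisection steps on $[-1,1]$, with fresh randomness in each. With probability $1-O(L^{-2})$, the left endpoint stays below $\VaR+(2L+2)\eps$ and the right endpoint stays above $\VaR-(2L+2)\eps$. The final midpoint then has error at most $(2L+3)\eps$.

In the second case of \eqref{eq:params}, the total work is $O(L^{20}\eps^{-2-18\tau^{1/4}})$. In the first case, the choices above give $O(L^{24}\eps^{-3})$, and we save four logarithms by using $L^{12}$ in place of $L^{16}$ in $M_\ell$. This preserves \eqref{eq:varbound}. Indeed, by Jensen's inequality the second moment on level $\ell$ is also at most $16\pi_\ell$, and with the reduced $M_\ell$ we have $\pi_\ell/M_\ell\le L^{-6}\mu\eps^2/s_\ell\le L^{-6}\mu^2$. In both cases the work is thus $O(L^{20}\eps^{-2-\min(1,18\tau^{1/4})})$. Running the algorithm with a tolerance of order $\eps/|\log\eps|$ gives the stated bound.
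\end{proof}

\subsubsection{A lower bound}

The hard portfolio has a flat local minimum exactly at its VaR. To it we may add a small digital option on one factor among many. The option is knocked out when too many factors are in the money, so a single evaluation cannot test them all. A similar cutoff is used to hide a direction in \cite{Tilt}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:var}]
Fix an even integer $\kappa\ge2$, define $y_\alpha$ by $\bPhi(y_\alpha)=\alpha$, and let
\[
 g_*(y)=c_*(y-y_\alpha)(y-y_\alpha-1)^\kappa e^{-\tau y^2/4}.
\]
Since $\tau/4<\lambda/2$, formula \eqref{eq:inv} applies. Choose $c_*>0$ so that $f_*=T^{-1}g_*$ is bounded in modulus by $1/4$. We have $\PP[g_*(Y)\le0]=1-\alpha$ and, for small $\eps$,
\begin{equation}\label{eq:basin}
 \PP[-3\eps<g_*(Y)\le0]\le C_2\eps,\qquad\PP[0<g_*(Y)\le\eps]\ge c_2\eps^{1/\kappa}.
\end{equation}
The first bound holds because the zero at $y_\alpha$ is simple and $|g_*(y)|\ge c_*e^{-y^2/4}$ for $y\le y_\alpha-1$. The second comes from the zero of order $\kappa$. Define $R$, a strike $b$ and a notional $h$ by
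\[
 \bPhi(R)=\frac{2C_2}{c_2}\,\eps^{1-1/\kappa},\qquad b=\frac{2\tau^{1/2}R}{1+\tau},\qquad h=4\eps\Big/\bPhi\Big(\frac{b-\tau^{1/2}R}{(1-\tau)^{1/2}}\Big).
\]
Then $R^2\sim2(1-1/\kappa)|\log\eps|$ and
\begin{equation}\label{eq:sizes}
 h^2=\eps^2\exp\Big(\Big(\frac{\tau(1-\tau)}{(1+\tau)^2}+o(1)\Big)R^2\Big),\qquad\bPhi(b)=\exp\Big(-\Big(\frac{2\tau}{(1+\tau)^2}+o(1)\Big)R^2\Big).
\end{equation}
In particular $h\le1/4$ for small $\eps$. On $\R^{I+1}$, with coordinates $x_0,\dots,x_I$, let $f_0(x)=f_*(x_0)$ and
\[
 f_i(x)=f_*(x_0)-h\,\ind\{x_i\ge b\}\,\ind\big\{\#\{j\ge1:x_j\ge b\}\le2I\,\bPhi(b)\big\},\qquad1\le i\le I.
\]
Without the last indicator, the loss would be
\[
 g_i(y)=g_*(y_0)-h\,\bPhi\Big(\frac{b-\tau^{1/2}y_i}{(1-\tau)^{1/2}}\Big)\le g_*(y_0)-4\eps\,\ind\{y_i\ge R\}.
\]
By \eqref{eq:basin} and the independence of the coordinates,
\[
 \PP[g_i(Y)\le-3\eps]\ge1-\alpha-C_2\eps+c_2\eps^{1/\kappa}\,\bPhi(R)=1-\alpha+C_2\eps.
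\]
On the other hand, $\PP[Tf_0(Y)>-\eps/4]>\alpha$. Chebyshev's inequality therefore gives an $r>0$, independent of $I$, with two properties. Every loss within $r$ of $Tf_0$ in $L^2(\gamma)$ has $\VaR>-\eps/2$, and every loss within $2r$ of some $g_i$ has $\VaR<-5\eps/2$. By the law of large numbers, $\|Tf_i-g_i\|_2<r$ for all $i$ once $I$ is large.

Lemma~\ref{lem:digital} now applies with $\Psi_*=-3\eps/2$. The knock-out and \eqref{eq:sizes} give
\[
 \Delta\le2h^2\,\bPhi(b)=\eps^2\exp\Big(-\Big(\frac\tau{1+\tau}+o(1)\Big)R^2\Big)=\eps^{2+\frac{2\tau}{1+\tau}(1-1/\kappa)+o(1)}.
\]
Since $\kappa$ is arbitrary, the result follows.
\end{proof}

\section{Conclusions}\label{s:conc}

For Brownian risk factors, a moment bound and a lower bound on the size of the loss imply a weak form of the density assumption of \cite{GH}, uniformly in the number of factors. For bounded payoffs we found the sharp form of this estimate. It is strong enough to give the cost $O(\eps^{-2})$ for CVaR under the hypotheses of Theorem~\ref{thm:cvar}, and too weak to give a polynomial cost for the loss probability. VaR lies between the two: over bounded payoffs its complexity is polynomial, with an exponent that exceeds $2$ and depends on the risk horizon.

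We have not determined this exponent. The value $2+2\tau/(1+\tau)$ in Theorem~\ref{thm:var} corresponds to the hypercontractive bound from $L^2$ to $L^{1+1/\tau}$, and we do not know whether an algorithm attains it. The sharp constant in Theorem~\ref{thm:small} for finite $q$ is also open. Finally, our proofs use the analyticity of the heat kernel, so risk factors driven by diffusions with non-analytic coefficients would need a different argument.

\end{document}
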